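# Distributed Capacity of A Multiple Access Channel with Finite Codebook Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed coding theorems of Tang, Heydaryan and Luo, transmitters draw codebooks from libraries of unrestricted size, and error probability is maximized over messages. This paper asks how small the libraries can be. Let $\Lambda$ be the product of the two smallest library sizes, and let the operation region stay a rate gap $\delta$ inside the distributed capacity. For every finite-alphabet memoryless channel, an asymptotic error probability of $O(1/(\delta^2\Lambda))$ is achievable, with a constant depending on the channel and input distributions. Two lower bounds are proved for a binary-input channel and small $\delta$. With an interfering user that can send every sequence of its composition, the achievable bound is tight up to a constant for equal library sizes of at least $\delta^{-2}$. In the compound channel model, with distinct codewords in each codebook, the error probability is $\Omega(\min\{1,1/(\sqrt\delta\Lambda)\})$. Finally, in the compound model, a seed rate of $E/2$ per user preserves any error exponent $E$ at the cost of one message bit. The factor $1/2$ cannot be reduced in general.

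## I. Introduction

In distributed communication, users select their codes individually, and the receiver must either recover the message of interest or report collision. The coding theorems for this model promise reliability for every choice of codes and messages. They keep this promise by letting each user draw a fresh codebook in every time slot, using a seed known to the receiver. Because the users are not coordinated, their seeds are independent. These seeds have to be generated and delivered, so it is natural to ask how far the theorems can be improved by shortening them.

The model was developed in [1], [2]. Tang, Heydaryan and Luo [3] defined its distributed capacity and bounded its error performance, and further bounds appear in [4]. These works do not limit the library size. Dueck [5] showed that deterministic codes can lose multiple access capacity under maximal error, and Cai [6] showed that random keys at the encoders restore it. For arbitrarily varying channels, Ahlswede's elimination technique [7] reduces a library to polynomially many codebooks. Boche and Nötzel [8] reduced this number to $O(1/(\epsilon E))$, where $\epsilon$ is the error probability and $E$ is an error exponent. Since $E$ is typically of order $\delta^2$ at a gap $\delta$ from capacity, this suggests libraries of size $1/(\epsilon\delta^2)$. In the other direction, conditioning on the likeliest seeds in Dueck's example gives an error probability of order at least the inverse product of the library sizes. That bound does not grow as $\delta$ shrinks, and it leaves open whether one library size can serve all gaps at a fixed $\epsilon$.

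This paper makes three contributions. First, we show that $O(1/(\delta\sqrt\epsilon))$ codebooks per user suffice, which is the square root of the size suggested above. Second, we prove two lower bounds for a binary-input channel. One matches the achievable bound when the libraries are large and an interfering user can send any sequence of its composition. The other holds in the compound channel model of [3], and shows that libraries must grow polynomially in $1/\delta$ at every fixed $\epsilon<1/5$. Third, we show that the finite length bounds of [3] keep their exponent when the seed rate is half of that exponent.

## II. Multiple Access with Finite Codebook Libraries

Consider $K\ge2$ regular users $1,\dots,K$ and an interfering user $0$. The channel $W(y|x_0,\dots,x_K)$ is memoryless with finite alphabets, and the codeword length is $N$. Logarithms are natural.

Each user has a finite set of options. An option of a regular user is a rate and distribution pair $g_k=(r_{g_k},P_{g_k})$, where $r_{g_k}<H(P_{g_k})$ or $r_{g_k}=0$. An option of user $0$ is a distribution $P_{g_0}$. Let $\mathcal G$ be the set of code index vectors $g=(g_0,\dots,g_K)$. For each option, fix a type whose entries differ from those of $P_{g_k}$ by less than $1/N$, and let $\mathcal T_{g_k}$ be its type class.

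**Definition 1.** A *codebook* for an option of a regular user is a list of $\lfloor e^{Nr_{g_k}}\rfloor$ distinct sequences in $\mathcal T_{g_k}$. A codebook for an option of user $0$ is a list of all sequences in $\mathcal T_{g_0}$. A *library of size $L_k$* assigns a codebook to each option of user $k$ and each seed $\theta_k\in\{1,\dots,L_k\}$. The seeds are independent, and the designer chooses their distributions.

Distinctness prevents a user who need not be decoded from sending a fixed word. If every $P_{g_0}$ is a point mass, we call user $0$ *virtual* and set $L_0=\infty$. This is the compound channel model of [3]. Otherwise we call user $0$ *remote*. A remote user with $L_0=1$ models an unknown fixed codebook of known composition. This extends [3], where such a user is averaged into the channel.

The users choose $g$ and the message vector $w$ before the seeds are drawn. The receiver knows the libraries and seeds of the regular users, but not $(w,g)$. It is interested in user $1$ and has an operation region $R_1\subseteq\mathcal G$. As in [3, Eq. (1)], the output $(w_1,g_1)$ is always acceptable, and a collision report is acceptable when $g\notin R_1$. Let
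$$P_e^{(N)}(g)=\max_w\Pr\{\text{unacceptable output}\mid w,g\}. \tag{1}$$
For library sizes that do not depend on $N$, the *error floor* $\epsilon^*$ is the infimum of $\limsup_N\max_gP_e^{(N)}(g)$ over all sequences of libraries and decoders.

Write $r_S=\sum_{k\in S}r_{g_k}$ and $\bar S=\{1,\dots,K\}\setminus S$. Let $I_g$ denote mutual information under $P_g=W\prod_{k=0}^KP_{g_k}$.

**Definition 2.** The region $C_{d1}(\delta)$ consists of all $g$ such that every $S\subseteq\{1,\dots,K\}$ with $1\in S$ has a subset $\tilde S\ni1$ satisfying
$$r_{\tilde S}+\delta\le I_g(X_{\tilde S};Y|X_{\bar S}). \tag{2}$$

The distributed capacity of [3] is $C_{d1}=\bigcup_{\delta>0}C_{d1}(\delta)$. The following theorem bounds the error floor in terms of
$$\Lambda=\min_{0\le j<k\le K}L_jL_k .$$

**Theorem 1.** *There is a constant $c$, depending only on the channel and the input distributions, with the following property. For all rates, all $\delta>0$, all $R_1\subseteq C_{d1}(\delta)$ and all library sizes, uniform seeds achieve*
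$$\epsilon^*\le\frac{c}{\delta^2\Lambda}. \tag{3}$$

Appendix A contains the proof. With equal sizes $L$, the floor is $O((\delta L)^{-2})$ for any fixed number of users. The reason for the square is that, after expurgation, a bad choice of messages must exploit the seeds of at least two users.

## III. Lower Bounds with Remote and Virtual Interfering Users

Some channels, such as parallel noiseless links, need no randomness. The following channel shows how far Theorem 1 can be improved in general.

**Example 1.** All inputs lie in $\{\pm1\}$. The receiver observes $X_0,X_2,\dots,X_K$. It also observes $X_1$ if $X_0X_2\cdots X_K=1$, and an erasure otherwise. Each regular user has one option, with uniform input distribution, and
$$r_1=\tfrac12\log2-\delta .$$
Let $R_1=\mathcal G$. Taking $\tilde S=\{1\}$ in (2) shows that $R_1\subseteq C_{d1}(\delta)$.

Fix $g$ and the messages of all users except user $1$. Call a seed vector *harmful* if the resulting codewords satisfy $\sum_nx_{0,n}x_{2,n}\cdots x_{K,n}\le-3\delta N$. For a harmful seed vector, user $1$ can produce at most $2^{(1-3\delta)N/2}$ outputs. Since $\frac32\log2-1>\frac1{30}$, averaging over $w_1$ gives
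$$P_e^{(N)}(g)\ge\left(1-4e^{-N\delta/30}\right)\Pr\{\text{harmful}\}. \tag{4}$$
This holds even if the receiver knows all seeds and user $1$ keeps only half of its messages.

**Theorem 2.** *In Example 1, let $K=2$ and $0\le r_2<\log2$, and let user $0$ be remote with uniform input distribution. For $0<\delta\le1/40$ and even $N\ge N_0(\delta)$, all libraries and decoders satisfy*
$$P_e^{(N)}(g)\ge\frac1{10L_0}\min\left\{1,\frac1{3200\,\delta^2L_2}\right\}. \tag{5}$$

Appendix B contains the proof. Together with Theorem 1, this determines the floor in two cases.

**Corollary 1.** *In the system of Theorem 2, the following hold with absolute constants.*

1. *If $L_0=1$ and $L_1=L_2=L$, then $\epsilon^*=\Theta(\min\{1,1/(\delta^2L)\})$.*
2. *If $L_0=L_1=L_2=L\ge\delta^{-2}$, then $\epsilon^*=\Theta(1/(\delta L)^2)$.*

The proof of Theorem 2 attacks a single seed of a user who can send any balanced sequence. The next theorem needs no such user. Every codebook is an exponentially small part of the input space, and the attack works on many seeds of two users at once.

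**Theorem 3.** *In Example 1, let $K=3$ and $r_2=r_3=\log2-2^{-13}$. Let user $0$ be virtual, with the two options $X_0=1$ and $X_0=-1$. There are absolute constants $c',\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $N\ge N_0(\delta)$. If $(\theta_2,\theta_3)$ takes at most $\Lambda'$ values, then all libraries and decoders satisfy*
$$\max_gP_e^{(N)}(g)\ge\frac15\min\left\{1,\frac{c'}{\sqrt\delta\,\Lambda'}\right\}. \tag{6}$$
*The bound remains valid if the seeds are dependent, if the distinct codewords have arbitrary compositions, and if each code keeps only half of its messages.*

Appendix C contains the proof. We have not optimized the constants.

**Corollary 2.** *In the system of Theorem 3, let $0<\epsilon<1/5$, and let $L$ be the least common size of the three libraries for which $\epsilon^*\le\epsilon$. Then, for absolute constants $c_1,c_2>0$,*
$$c_1\,\epsilon^{-1/2}\delta^{-1/4}\le L\le c_2\,\epsilon^{-1/2}\delta^{-1}.$$

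The necessary and sufficient seed length for this system is therefore $\Theta(\log(1/\epsilon)+\log(1/\delta))$. The power of $\epsilon$ in Corollary 2 is exact. We do not determine the power of $\delta$ when the interfering user is virtual.

## IV. Error Performance with A Finite Seed Rate

In this section $N$ is fixed and user $0$ is virtual. As in [3, Section IV], the receiver may also have an operation margin $\widehat R_1$, with only a collision report being acceptable outside $R_1\cup\widehat R_1$. The generalized error performance (GEP) is a weighted average of the probabilities $P_e(g)$. Let $r_{\max}$ be the largest sum rate, and put $t=\lceil Nr_{\max}+\log(4|\mathcal G|)\rceil$.

**Theorem 4.** *Consider any random codes with independent seeds, including the i.i.d. codes of [3]. Suppose that a decoder has error probability at most $P_e(g)$ when averaged over messages. For any $L_1,\dots,L_K$, one can select $L_k$ relabeled codebooks for each option of user $k$, keeping at least half of the messages, so that uniform seeds give maximal error probabilities*
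$$P_e'(g)\le6K^2t^2\max\left\{4K|\mathcal G|P_e(g),\ 1/\Lambda\right\}\quad\text{for all }g\in\mathcal G. \tag{7}$$

Appendix D contains the proof. It follows that
$$\mathrm{GEP}'\le6K^2t^2\left(4K|\mathcal G|\,\mathrm{GEP}+1/\Lambda\right).$$
With $L_k=\lceil e^{N\beta}\rceil$, an error exponent $E$, such as the one given by [3, Theorems 4 and 5], becomes at least $\min\{E,2\beta\}$. In Theorem 3, $N_0$ does not depend on $\Lambda'$. Hence, in that system with equal weights, no libraries with distinct codewords have an exponent above $2\beta$. The seed rate $E/2$ is thus always sufficient and in general necessary.

## Appendix

### A. Proof of Theorem 1

We first prove a version of elimination [7] for independent seeds. The moment computation is of the kind used for subgraph counts in [9].

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent, with $n\ge2$, and let $\Lambda=\min_{j<k}L_jL_k$. Suppose that $\varphi(Z_1,\dots,Z_n)\in[0,1]$ satisfies $E\varphi\le p$ and $E[\varphi|Z_k]\le L_kp$ for every $k$. Draw $L_k$ independent copies of each $Z_k$, and let $\bar\varphi$ be the average of $\varphi$ over all $\prod_kL_k$ combinations. For every integer $t\ge1$, with probability at least $1-e^{-t}$,*
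$$\bar\varphi\le6n^2\max_{1\le s\le t}s^2\,p^{s/t}\Lambda^{s/t-1}. \tag{8}$$

*Proof.* Write $\bar\varphi^{\,t}$ as the mean of a product over $t$ independent uniform combinations, and examine these in order. Call a combination *new* if at most one of its $n$ copies has been exposed. If it is new, expose its copies. Otherwise bound its factor by one and expose nothing.

Fix the set of positions of the new combinations, and let $s\ge1$ be its size. At most $s$ copies of each variable are ever exposed. Conditioned on the past, a new position contributes at most
$$p+\sum_k(s/L_k)L_kp\le n^2s^2p .$$
Any other position must use two exposed copies, which has probability at most $n^2s^2/\Lambda$. Summing over the at most $2^t$ sets of positions gives
$$E\bar\varphi^{\,t}\le2^t\max_s(n^2s^2)^tp^s\Lambda^{s-t}.$$
Markov's inequality and $2e<6$ give (8). ∎

If user $0$ is virtual, give it $\max_{k\ge1}L_k$ identical codebooks. This does not change $\Lambda$. Put $h=\lceil1+\sum_{k=0}^K\log|\mathcal X_k|\rceil$. We will use the standard fact that the uniform distribution on $\mathcal T_{g_k}$ is at most a polynomial in $N$ times the product distribution $P_{g_k}^N$.

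**Step 1: The decoder.** We use a threshold form of the subset decoders in [2], [10]. For $g\in R_1$, let $D=D(g)$ maximize $\psi(S)=I_g(X_S;Y)-r_S$ over $S\subseteq\{1,\dots,K\}$. Applying (2) with $\bar S=T$ gives $\psi(D)\ge\psi(T)+\delta$ whenever $1\notin T$. Hence $1\in D$, and
$$I_g(X_{D\setminus T};Y|X_T)\ge r_{D\setminus T}+\delta\quad\text{for all }T\subseteq D\setminus\{1\}. \tag{9}$$
Let $\imath_T(x_D,y)=\log[P_g(y|x_D)/P_g(y|x_T)]$, with value $-\infty$ if the numerator vanishes.

A *candidate* consists of some $g\in R_1$ and messages for the users in $D(g)$. It is accepted if its codewords satisfy
$$\sum_{n=1}^N\imath_T(x_{D,n},y_n)\ge N(r_{D\setminus T}+\delta/2)\quad\text{for all }T\subseteq D\setminus\{1\}. \tag{10}$$
If some candidate is accepted and all accepted candidates agree on $(w_1,g_1)$, the receiver outputs this pair. Otherwise it reports collision.

**Step 2: Wrong candidates.** For $k\ge1$, let $Z_k$ consist of $2\lfloor e^{Nr_{g_k}}\rfloor$ independent uniform elements of $\mathcal T_{g_k}$ for each option. Let $Z_0$ consist of a uniform ordering of each $\mathcal T_{g_0}$. Let $\varphi_{w,g}(Z_0,\dots,Z_K)$ be the probability, when $(w,g)$ is sent, that a candidate with a wrong pair for user $1$ is accepted.

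Group these candidates by their code index vector and by the set $T\not\ni1$ of users for whom both message and option are correct. A group has at most $2^Ke^{Nr_{D\setminus T}}$ members. Their codewords for $D\setminus T$ are independent of the transmitted codewords and the output. Averaging $e^{\imath_T}$ over $X_{D\setminus T}$ gives at most one. Markov's inequality in (10) therefore yields, for large $N$,
$$E[\varphi_{w,g}|Z_0]\le\mathrm{poly}(N)\,e^{-N\delta/2}\le e^{-N\delta/3}.$$

Form the libraries from $L_k$ independent copies of each $Z_k$, and put $p=e^{-N\delta/4}$. By symmetry, $E[\varphi_{w,g}|Z_k]$ depends on $w$ only through $w_k$. Call a message $w_k$ of an option $g_k$ *bad* if this conditional mean exceeds $L_kp$ at one of the copies, for some $g$ containing $g_k$. No message of user $0$ is bad. By Markov's inequality, any other message is bad with probability at most $|\mathcal G|e^{-N\delta/12}$.

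For options of positive rate, also call a message bad if its codeword is repeated within one of the codebooks. This has probability at most $2L_ke^{Nr_{g_k}}/|\mathcal T_{g_k}|$, which tends to zero. With probability tending to one, each option of a regular user thus has $\lfloor e^{Nr_{g_k}}\rfloor$ good messages. Keep that many and delete the rest, which only removes candidates.

Apply Lemma 1 with $t=hN$ to
$$\varphi_{w,g}\prod_k\mathbf 1\{E[\varphi_{w,g}|Z_k]\le L_kp\}. \tag{11}$$
For good messages, this function equals $\varphi_{w,g}$ on all combinations. There are $O(e^{(h-1)N})$ pairs $(w,g)$, so (8) holds for all of them with probability tending to one. For large $N$ we have $p\Lambda\le e^{-N\delta/5}$. The probability of accepting a wrong candidate is then at most
$$\frac{6(K+1)^2}{\Lambda}\max_{s>0}s^2e^{-s\delta/(5h)}\le\frac{150(K+1)^2h^2}{\delta^2\Lambda}. \tag{12}$$

**Step 3: A matrix bound.** Fix users $j<k$, an option and a message for each, and letters $\alpha\in\mathcal X_j$ and $\beta\in\mathcal X_k$. Let $u_n\in\mathbb R^{L_j}$ list the values of $\mathbf 1\{x_{j,n}=\alpha\}-P_{g_j}(\alpha)$ over the seeds of user $j$. Define $v_n\in\mathbb R^{L_k}$ likewise from user $k$ and $\beta$. We claim that, with probability tending to one, all such choices satisfy
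$$\Big\|\sum_n\sigma_nu_nv_n^{\mathsf T}\Big\|_F\le2(h+1)N\quad\text{for all }\sigma\in[-1,1]^N. \tag{13}$$

By convexity it suffices to consider $\sigma\in\{\pm1\}^N$. Each choice involves only $L_j+L_k$ codewords, so we may treat their symbols as independent at a polynomial cost. Let $\|A\|_F=1$, and let $z$ be a standard Gaussian vector. As in the usual proof of the Hanson–Wright inequality, two applications of Hoeffding's lemma give
$$Ee^{\pm u_n^{\mathsf T}Av_n}\le Ee^{|Av_n|^2/8}=Ee^{\langle z,Av_n\rangle/2}\le Ee^{|A^{\mathsf T}z|^2/32}\le(15/16)^{-1/2}<e .$$
Thus $\sum_n\sigma_nu_n^{\mathsf T}Av_n$ exceeds $(h+1)N$ with probability at most $\mathrm{poly}(N)e^{-hN}$. Take a union bound over the $2^N$ sign vectors, the $O(e^{(h-1)N})$ choices above, and a $\frac12$-net of matrices $A$, whose size does not depend on $N$. This proves (13).

**Step 4: The correct candidate.** Let $g\in R_1$ be sent, and fix $T$. On the support of $P_g$, we have $|\imath_T|\le I_{\max}$ for a constant determined by the channel and the input distributions. Put $f(x)=\sum_yW(y|x)\imath_T(x_D,y)$. Suppose that the empirical mean of $f$ along the transmitted codewords is within $\delta/4$ of $Ef$. Then, by (9) and Chebyshev's inequality, the test for $T$ fails with probability at most $16I_{\max}^2/(N\delta^2)$.

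Let $\mathsf E_k$ average over $x_k\sim P_{g_k}$, and let $\Delta_k=\mathrm{Id}-\mathsf E_k$. Expand $\prod_k(\mathsf E_k+\Delta_k)f$, and group the terms by the first two indices carrying a $\Delta$. This gives
$$f=Ef+\sum_kf_k(x_k)+\sum_{j<k}\Delta_j\Delta_kf^{jk},$$
where $Ef_k=0$ and $|f^{jk}|\le I_{\max}$. The empirical mean of $f_k$ is $O(1/N)$ because compositions are fixed. Moreover,
$$\Delta_j\Delta_kf^{jk}=\sum_{\alpha,\beta}\big(\mathbf 1\{x_j=\alpha\}-P_{g_j}(\alpha)\big)\big(\mathbf 1\{x_k=\beta\}-P_{g_k}(\beta)\big)f^{jk}(\alpha,\beta,x_{\rm rest}).$$
Fix the seeds of the other users. By (13), the empirical mean of this function has root mean square at most $2(h+1)I_{\max}|\mathcal X_j||\mathcal X_k|/\sqrt{L_jL_k}$ over $(\theta_j,\theta_k)$.

The triangle and Chebyshev inequalities now show that only a fraction $O(1/(\delta^2\Lambda))+o(1)$ of the seed vectors give a deviation above $\delta/4$, uniformly in $w$. Summing over $T$ and adding (12) proves (3). ∎

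### B. Proof of Theorem 2

The sign-flipping argument is in the spirit of Bang's lemma, as used in [11]. Let $m=\min\{L_2,\lfloor(40\delta)^{-2}\rfloor\}$. Fix a message of user $2$, and let $x^1,\dots,x^m$ be its codewords under the $m$ likeliest seeds. These seeds have total probability at least $m/L_2$.

Draw $s\in\{\pm1\}^m$ uniformly, and put
$$y_n=\chi\Big(\sum_js_jx_n^j\Big),\qquad\chi(z)=\max\left\{-1,\min\left\{1,\frac z{3\sqrt m}\right\}\right\}.$$
Fix $i$, and let $z_n=\sum_{j\ne i}s_jx_n^j$. Since $\Pr\{|z_n|>2\sqrt m\}\le1/4$, with probability at least $1/2$ we have $|z_n|\le2\sqrt m$ for at least half of the positions. In that case, changing $s_i$ from $-1$ to $1$ increases $\langle x^i,y\rangle$ by
$$\sum_n[\chi(z_n+1)-\chi(z_n-1)]\ge\frac N{3\sqrt m}.$$
Hence $|\langle x^i,y\rangle|\ge N/(6\sqrt m)$ with probability at least $1/4$. By the symmetry $s\mapsto-s$, we have $\langle x^i,y\rangle\le-N/(6\sqrt m)$ with probability at least $1/8$. Fix $s$ for which the seeds with this property have total probability at least $m/(8L_2)$.

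Subtract from $y$ its average entry, and divide by two. The result lies in $[-1,1]^N$ and sums to zero. Since each $x^i$ is balanced, the inner products are exactly halved. Round the entries independently to $\pm1$ without changing their means. For $N\ge N_0(\delta)$, some outcome changes the sum and all $m$ inner products by at most $N^{2/3}$. Flipping at most $N^{2/3}$ entries then gives a balanced sequence $x_0$. For the selected seeds,
$$\frac1N\langle x^i,x_0\rangle\le-\frac1{12\sqrt m}+3N^{-1/3}\le-3\delta .$$
Let user $0$ choose the message that its likeliest seed maps to $x_0$. Then $\Pr\{\text{harmful}\}\ge m/(8L_0L_2)$, and (4) gives (5). ∎

### C. Proof of Theorem 3

The theorem rests on the following lemma. Put $\eta=2^{-13}$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that the following holds for every $m\ge1$ and $N\ge N_0(m)$. Let $A$ and $B$ each have at least $2^{N-2}e^{-\eta N}$ elements. Let $u^i:A\to\{\pm1\}^N$ and $v^i:B\to\{\pm1\}^N$ be injective for $1\le i\le m$. Then some distribution of $(w,w')\in A\times B$ satisfies*
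$$\Pr\left\{|\langle u^i(w),v^i(w')\rangle|\ge c_0N/m^2\right\}\ge\tfrac12\quad\text{for every }i .$$

To deduce the theorem, take $\delta_0=c_0/3$ and $m=\min\{\Lambda',\lfloor\sqrt{c_0/(3\delta)}\rfloor\}$. Apply the lemma to the codebooks of users $2$ and $3$ under the $m$ likeliest values of $(\theta_2,\theta_3)$. For some message pair, the values with $|\langle x_2,x_3\rangle|\ge3\delta N$ have total probability at least $m/(2\Lambda')$. One of the two options of user $0$ makes at least half of this probability harmful. Now (4) gives (6).

For $m=1$, the lemma is an anti-concentration statement of the Gap-Hamming type [12]. For larger $m$, the difficulty is that correlating one pair of codewords can undo the correlation of another. We reveal bits of both messages under a weak random coupling, and show that the response is nearly independent of the coupling's direction. Step 1 follows the idea of covariance-reducing decompositions [13], and the information bound in Step 5 follows the idea of [14].

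We use Marton's inequality [15] in the following form. A distribution on $\{\pm1\}^N$ with divergence $D_0$ from the uniform distribution can be coupled to it with expected Hamming distance at most $\sqrt{ND_0/2}$.

*Proof of Lemma 2.* Set
$$\kappa=2^{-20},\quad b=\frac m\kappa,\quad\tau=\lfloor\kappa N\rfloor,\quad\varepsilon=\frac{\kappa}{512m},\quad d=\left\lceil\frac{512}{\varepsilon^2}\right\rceil,\quad a=\frac1{16\sqrt d}.$$

**Step 1: Nested partitions.** Let $u=(u^1,\dots,u^m)$. Give each subset of $A$, called a *cell*, the uniform distribution, and write $\mu$ and $\Sigma$ for the mean and covariance of $u$ on it. Call the cell *regular* if $\Sigma\preceq bI$.

If a cell is not regular, choose a unit vector $z$ with $\sigma^2=\mathrm{Var}\langle z,u\rangle>b$. Split the cell according to the integer $Z$ nearest to $\langle z,u-\mu\rangle/\sigma$. This split has entropy
$$H(Z)\le E|Z|+\log\sum_{j\in\mathbb Z}e^{-|j|}<3 .$$
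It leaves variance at most $\sigma^2/4$ in direction $z$ within each part, so it raises the expectation of $|\mu|^2$ by at least $3b/4$. Repeated splitting ends in regular cells.

Always $|\mu|^2\le mN$, and no refinement lowers $E|\mu|^2$. Hence such splits have total entropy at most $3mN/(3b/4)=4\kappa N$, even when other refinements are interleaved with them. In particular, $A$ has a regular cell of relative size at least $e^{-4\kappa N}$. Replace $A$ by this cell, and do the same for $B$.

Now run $\tau$ rounds. In round $l$, draw a uniform index $(j_l,n_l)\in\{1,\dots,m\}\times\{1,\dots,N\}$. Divide each cell of $A$ according to the bit $u^{j_l}_{n_l}$, and then split by a fixed rule until all cells are regular. Treat $B$ in the same way, with the same index.

Let $A_l$ and $B_l$ be the cells containing $w$ and $w'$ after round $l$. Let $\Sigma_l^{ij}=\mathrm{Cov}(u^i,u^j)$ on $A_l$, and $\Gamma_l^{ij}=\mathrm{Cov}(v^i,v^j)$ on $B_l$. Under the law $P_0$, let $w$, $w'$ and the indices be independent and uniform. Then
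$$E_0\log(|A|/|A_\tau|)\le\tau\log2+4\kappa N\le5\kappa N, \tag{14}$$
and likewise for $B$.

**Step 2: The coupling.** Let $\xi_l$ be the bit $u^{j_l}_{n_l}$ minus its mean on $A_{l-1}$, and define $\xi'_l$ likewise for $B$. For $s\in[-1,1]^m$, define $P_s$ by
$$\frac{dP_s}{dP_0}=\prod_{l=1}^\tau(1+as_{j_l}\xi_l\xi_l').$$
Each factor lies in $[0,2]$, and $\xi_l,\xi_l'$ are martingale differences. Thus $P_s$ is the following sequential law. In round $l$ the index is uniform, and the two new cells have density $1+as_{j_l}\xi_l\xi'_l$ relative to independent choices proportional to size. At the end, $w$ and $w'$ are chosen independently and uniformly from their cells.

Given the joint past, each side by itself evolves as under $P_0$. In particular, each message is uniform on its current cell. The distribution in the lemma is the mixture of $P_s$ over uniform $s$.

**Step 3: The inner product.** Fix $i$ and $s$. Let $p_l$ and $q_l$ be the means of $u^i$ on $A_l$ and of $v^i$ on $B_l$. Under $P_s$ they are martingales of norm at most $\sqrt N$. By regularity, any future increment of either has conditional covariance at most $bI$. With $\Delta$ denoting the increment in one round,
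$$\langle p_\tau,q_\tau\rangle-\langle p_0,q_0\rangle=\sum_l\langle\Delta p_l,q_{l-1}\rangle+\sum_l\langle p_{l-1},\Delta q_l\rangle+\sum_l\langle\Delta p_l,\Delta q_l\rangle .$$

Divide the rounds into windows of length $\lceil\sqrt N\rceil$. Let $q_l^*$ be the value of $q$ at the start of the window containing round $l$. The sum $\sum_l\langle\Delta p_l,q_l^*\rangle$ has one orthogonal term per window, each with second moment at most $bN$. The remainder $\sum_l\langle\Delta p_l,q_{l-1}-q_l^*\rangle$ has second moment at most
$$b\sum_lE|q_{l-1}-q_l^*|^2\le b\lceil\sqrt N\rceil\sum_lE|\Delta q_l|^2\le b\lceil\sqrt N\rceil N .$$
So the first sum has second moment $O(bN^{3/2})$, and by symmetry so does the second.

Since the one-round density is at most $2$,
$$\sum_lE\langle\Delta p_l,\Delta q_l\rangle^2\le2b\sum_lE|\Delta q_l|^2\le2bN .$$
We may therefore replace each term of the third sum by its conditional mean, with total mean square error at most $2bN$. Given the past and the index $(j_l,n_l)=(j,n)$, that mean is
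$$as_j\big\langle E[\xi_l\Delta p_l],\,E[\xi_l'\Delta q_l]\big\rangle .$$
The two vectors here are the $n$th columns of $\Sigma_{l-1}^{ij}$ and $\Gamma_{l-1}^{ij}$. Averaging over the index gives $\frac a{mN}\sum_js_j\langle\Sigma_{l-1}^{ij},\Gamma_{l-1}^{ij}\rangle_F$.

Finally, $\langle u^i,v^i\rangle-\langle p_\tau,q_\tau\rangle$ has second moment at most $2bN$. We conclude that, in $P_s$-probability and uniformly in $s$ and the codebooks,
$$\frac1N\langle u^i,v^i\rangle=aQ+o(1),\qquad Q=Q_0+\sum_js_jM_j, \tag{15}$$
where $Q_0=\langle p_0,q_0\rangle/(aN)$ is a constant and
$$M_j=\frac1{mN^2}\sum_{l=0}^{\tau-1}\langle\Sigma_l^{ij},\Gamma_l^{ij}\rangle_F .$$

**Step 4: Anti-concentration under $P_0$.** By (14), with $P_0$-probability at least $1-10\kappa/\eta>7/8$, both final cells have relative size at least $e^{-\eta N}$. Assume this event. By injectivity, the law of $u^i$ on each $A_l$ has divergence at most $(2\eta+4\kappa)N+\log4\le2^{-11}N$ from the uniform distribution.

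Marton's inequality couples $u^i$ with a uniform $U$ so that $E|u^i-U|^2\le N/16$. Centering gives $E|u^i-p_l-U|^2\le N/16$. Let $\Pi$ project onto the eigenvectors of $\Sigma_l^{ii}$ with eigenvalue below $1/4$, and let $\nu$ be its rank. Then
$$\sqrt\nu=(E|\Pi U|^2)^{1/2}\le\sqrt\nu/2+\sqrt N/4,$$
so $\nu\le N/4$. The same holds for the corresponding projection $\Pi'$ of $\Gamma_l^{ii}$. Therefore
$$\langle\Sigma_l^{ii},\Gamma_l^{ii}\rangle_F\ge\tfrac1{16}\mathrm{tr}\,[(I-\Pi)(I-\Pi')]\ge N/32,$$
and $M_i\ge\kappa/(64m)=8\varepsilon$.

The law $P_0$ does not depend on $s$. With everything except $s_i$ fixed, a uniform $s_i$ gives $|Q|\le\varepsilon$ with probability at most $\varepsilon/M_i\le1/8$. Averaging over $s$,
$$E_s\,P_0\{|Q|\le\varepsilon\}\le\tfrac14 . \tag{16}$$

**Step 5: Transfer to $P_s$.** Fix $s$ and all indices. We have $Q=Q_0+\langle F,F'\rangle$, where
$$F=\frac{(s_j\Sigma_l^{ij})_{l,j}}{N\sqrt m},\qquad F'=\frac{(\Gamma_l^{ij})_{l,j}}{N\sqrt m}$$
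are functions of $w$ and $w'$ respectively. Regularity gives $\sum_j\|\Sigma_l^{ij}\|_F^2\le b\,\mathrm{tr}\,\Sigma_l^{ii}\le bN$. Hence $|F|\le1$, and likewise $|F'|\le1$. Append a coordinate to $F$ to make $|F|=1$, and append a zero to $F'$.

Take independent standard Gaussian vectors $z_1,\dots,z_d$. Define $V=(V_1,\dots,V_d)$ and $\widehat Q$ by
$$V_k=\mathrm{sign}\langle F,z_k\rangle,\qquad\widehat Q=Q_0+\frac{\sqrt{\pi/2}}d\sum_kV_k\langle F',z_k\rangle .$$
For every $(w,w')$, the variable $\widehat Q$ has mean $Q$ and variance at most $2/d$. Under both laws, therefore,
$$\Pr\{|\widehat Q-Q|>\varepsilon/4\}\le\tfrac1{16}. \tag{17}$$

Now fix the Gaussian vectors as well. Then $V$ is a function of $w$, and $\widehat Q$ is a function of $(V,w')$. This pair has the same marginals under $P_s$ and $P_0$, and it is independent under $P_0$. We bound its mutual information under $P_s$.

Put $\bar\xi_l=E_0[\xi_l|V,A_{l-1}]$. The density of $(w,B_{l-1})$ depends on $w$ only through $A_{l-1}$. Thus, given $(V,A_{l-1},B_{l-1})$, the cell $B_l$ has density $1+as_{j_l}\bar\xi_l\xi'_l$ relative to its law given $B_{l-1}$. Bounding divergence by chi-square, and then applying Pinsker's inequality to the bit revealed in round $l$, gives
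$$I(V;B_l|B_{l-1})\le I(V,A_{l-1};B_l|B_{l-1})\le a^2E\bar\xi_l^{\,2}\le2a^2I(V;A_l|A_{l-1}).$$
Also $I(V;w'|B_\tau)=0$. The chain rule yields $I(V;w')\le2a^2H(V)\le2a^2d$. By Pinsker's inequality, the two laws of $\widehat Q$ are within total variation distance $a\sqrt d=1/16$.

Combining this with two uses of (17),
$$P_s\{|Q|\le\varepsilon/2\}\le P_0\{|Q|\le\varepsilon\}+\tfrac3{16}.$$
By (15) and (16), the mixture gives $|\langle u^i,v^i\rangle|<a\varepsilon N/4$ with probability at most $7/16+o(1)$. Since $a\varepsilon/4\ge2^{-69}/m^2$, the lemma follows. ∎

### D. Proof of Theorem 4

Let $Z_k$ consist of the original seed of user $k$ and an independent uniform relabeling of the messages of each option. Let $\varphi_{w,g}(Z_1,\dots,Z_K)$ be the resulting conditional error probability. Then $E\varphi_{w,g}\le P_e(g)$, and $E[\varphi_{w,g}|Z_k]$ depends on $w$ only through $w_k$.

Draw $L_k$ copies of each $Z_k$, and put $p_g=4K|\mathcal G|P_e(g)$. Call a message of an option $g_k$ bad if $E[\varphi_{w,g}|Z_k]>L_kp_g$ at one of the copies, for some $g$ containing $g_k$. Each such $g$ contributes at most $1/(4K|\mathcal G|)$ to the probability of this event. Apply Markov's inequality to the fraction of bad messages, and sum over all options of all users. With probability at least $1/2$, no option has more than half of its messages bad.

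Apply Lemma 1 to (11) with $p=p_g$. There are at most $|\mathcal G|e^{Nr_{\max}}\le e^t/4$ pairs $(w,g)$, so (8) holds for all of them with probability at least $3/4$. Choose libraries for which both events occur, and delete the bad messages. Since $s^2p_g^{s/t}\Lambda^{s/t-1}\le t^2\max\{p_g,1/\Lambda\}$, this proves (7). ∎
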